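# On hearing the shape of a neuron: recovering a generic passive dendritic tree in space from the power spectrum of its current-dipole moment

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive neuron driven by membrane noise generates a current-dipole moment, which is its contribution to the EEG. The power spectral density (PSD) of this dipole has mainly been studied through its high-frequency exponent. We ask what the whole PSD reveals about the cell. The model is a soma with a finite tree of cylinders, uniform electrical properties and uniformly distributed noise sources. The input spectrum is an unknown finite sum of power laws multiplied by rational functions.

For every such neuron, the exact dipole PSD on any frequency interval determines the membrane time constant and, up to a constant, the input spectrum. If the electrotonic lengths of the cylinders are rationally independent, the PSD summed over the three dipole components also determines the neuron in space, among all neurons with no more cylinders. The branching pattern and all angles are fixed, and the lengths and diameters are fixed up to one scale factor each. Under further non-degeneracy conditions, a single component gives the tree and the relative heights of its vertices, and one electrode gives this for each cell of a finite uncorrelated population. Examples show that neither the condition on the lengths nor the restriction on competitors can simply be dropped.

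## Popular summary

The electrical noise of a nerve cell is coloured both by its sources and by the branching cable through which it spreads. We show that in the standard passive model the two effects can be separated, for the usual kinds of noise. For almost every cell, the noise seen from far away also encodes the three-dimensional form of the cell. These are statements about exact data, and they do not by themselves give an imaging method.

## I. Introduction

Kac asked whether the tones of a drum determine its shape [1]. For drums the answer is no [2]. For networks of strings it is usually yes: Gutkin and Smilansky showed that a finite simple metric graph is determined by its spectrum if its edge lengths are rationally independent and no vertex scattering coefficient vanishes [3] (see also [4]). Here "shape" means connectivity and lengths. The spectrum does not depend on how the graph lies in space.

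The same holds for recordings from the soma of a neuron, since the cable equation does not involve the directions of the dendrites [5]. The current-dipole moment does involve them. Pettersen, Lindén, Tetzlaff and Einevoll computed its PSD for a ball and stick neuron with spatially distributed noise [6]. They found the power law $f^{-3/2}$, with an amplitude independent of the stick length. By comparing model and measured exponents they argued that the input noise is pink, and they noted that exponents alone leave the input ambiguous. Their exact PSD also contains terms that become exponentially small at high frequency, and these were discarded in extracting the power law.

Here we ask whether those terms determine the neuron. For a generic cell, compared with cells of no more cylinders, they do. The datum is one real function of frequency. It contains no phases, and neither the morphology nor the input spectrum is assumed known. Two features of the model make this possible. The soma admittance depends algebraically on frequency, whereas the dendrites contribute exponentials, so the two can be separated. Also, the dipole is a sum of vectors attached to the vertices of the tree, and the scalar products of these vectors multiply independent functions of frequency.

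Section II derives the PSD of a branched neuron and proves the auxiliary results. Section III states and proves the uniqueness theorems and gives counterexamples. Section IV compares them with earlier inverse results and lists their limitations.

## II. Models

### A. Branched neuron and its current-dipole moment

A *neuron* is a finite tree of $n\ge1$ straight cylinders in $\mathbb R^3$. Its root $o$ carries an iso-potential soma of area $\pi d_s^2>0$, and its tips are sealed. The specific membrane resistance $R_m$, capacitance $C_m$ and inner resistivity $R_i$ are uniform, and $\tau=R_mC_m$.

Cylinder $e$ has length $l_e$, diameter $d_e$ and unit direction $t_e$ pointing away from the soma. An unbranched continuation with unchanged diameter and direction counts as one cylinder. Cylinders are allowed to cross in space. We put

$$
\lambda_e=\sqrt{\frac{d_eR_m}{4R_i}},\qquad L_e=\frac{l_e}{\lambda_e},\qquad y_e=\frac{\pi d_e\lambda_e}{R_m},\qquad G=\frac{\pi d_s^2}{R_m}.
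$$

Thus $L_e$ is the electrotonic length, $y_e\propto d_e^{3/2}$ is the infinite-stick conductance, and $G$ is the soma conductance. The electrotonic distance of a point $\xi$ from the soma is written $X_\xi$.

By current conservation, the first moment of the transmembrane currents, inputs included, equals the integral of the axial current. Ohm's law on each cylinder gives

$$
p=\sum_vF_vV(v),\qquad 
F_v=\frac{\pi}{4R_i}\Big(\sum_{e\text{ leaving }v}d_e^2t_e-\sum_{e\text{ entering }v}d_e^2t_e\Big).\tag{1}
$$

Summation over all vertices, or over those beyond a cylinder $e$, gives

$$
\sum_vF_v=0,\qquad \sum_{v\text{ distal to }e}F_v=-\frac{\pi}{4R_i}d_e^2t_e.\tag{2}
$$

We observe either the *full dipole*, whose PSD is the sum over three orthogonal components, or *one component*. Let $f_v$ be $F_v$ or its observed component. We always assume that some $f_v$ is nonzero.

A *bend* is a non-somatic vertex where exactly two cylinders, of equal diameter, meet.

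**Definition.** A neuron is *generic* if its lengths $L_e$ are linearly independent over $\mathbb Q$ and $f_v\ne0$ at every bend.

For the full dipole the second condition is automatic. Almost every neuron with a given branching pattern is generic. Junctions obeying Rall's 3/2 rule and branch points with $F_v=0$ are allowed.

### B. Dipole PSD for spatially distributed input

As in [6], the input currents have a common PSD and a common pairwise coherence. We take their area density to be the same on the soma and the dendrites.

Let $m$ be the measure $y_e\,dX$ on the cylinders, plus a mass $G$ at $o$. Let $\mathcal L$ be the operator on $L^2(m)$ with quadratic form $\sum_ey_e\int|\partial_XV|^2dX$, and let $(\mu_i,\psi_i)$ be its eigenvalues and real orthonormal eigenfunctions. The cable equation at angular frequency $\omega$ has the Green function $g$ of $\mathcal L+q^2$, where $q^2=1+j\omega\tau$.

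A unit input at $\xi$ produces the observed dipole

$$
\sum_i \frac{b_i\psi_i(\xi)}{\mu_i+q^2},\qquad b_i=\sum_vf_v\psi_i(v).
$$

The fully correlated part of the input excites only the constant mode, for which $b_i=0$. Parseval's identity applied to the uncorrelated part gives the PSD

$$
S(\omega)=s(\omega)H(\omega),\qquad H(\omega)=\sum_i\frac{|b_i|^2}{(1+\mu_i)^2+\omega^2\tau^2}.\tag{3}
$$

Here $s$ is the uncorrelated part of the input PSD, multiplied by $R_m$ and the source density.

We call $s$ *tame* if it is a nonzero finite sum of terms $\omega^{-\beta}r(\omega)$, with $\beta$ real and $r$ rational. This includes white, pink and Brownian noise, Lorentzian synaptic and channel spectra, and their mixtures.

With $q^2=1+\zeta\tau$, define

$$
A(\zeta)=\sum_{u,v}f_u\cdot f_v\,g(u,v)=\sum_i\frac{|b_i|^2}{1+\mu_i+\zeta\tau}.
$$

This function is meromorphic in the plane, and it is holomorphic and bounded for $\operatorname{Re}\zeta\ge0$. Equation (3) takes the fluctuation–dissipation form

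$$
H(\omega)=\frac{A(-j\omega)-A(j\omega)}{2j\omega\tau}.\tag{4}
$$

### C. Separating the soma from the dendrites

The currents entering the cylinders at the vertices are $qMV$, where

$$
M_{vv}=\sum_{e\ni v}y_e\coth qL_e,\qquad M_{uv}=-\frac{y_e}{\sinh qL_e}\quad\text{for }e=uv,
$$

and the other entries vanish. Let $M_0$ be $M$ without the row and column of $o$.

Clamp the soma to potential 1. Denote the resulting potential at $\xi$ by $U_\xi$, and the current drawn by the dendrites by $qY$. The soma admittance is $Gq^2$, so the Schur complement formula gives

$$
qA=\Phi_D+\frac{\Psi}{Y+Gq},\tag{5}
$$

where

$$
\Phi_D=\sum_{u,v\ne o}f_u\cdot f_v\,(M_0^{-1})_{uv},\qquad h=\sum_vf_vU_v,\qquad \Psi=h\cdot h .
$$

The dot product is bilinear. We call the neuron *open-field* if $h\not\equiv0$, which means that somatic input produces an observed dipole.

Let $\mathcal R$ be the integral domain of finite sums $\sum c_\gamma e^{-\gamma q}$ with real exponents $\gamma$, and let $K$ be its field of fractions. The functions $q^ie^{-\gamma q}$ are linearly independent, so $q$ is transcendental over $K$. We use three properties of the terms in (5).

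**(P1)** The functions $Y,\Phi_D,U_v$ belong to $K$. The first two are odd in $q$, and $U_v$ is even.

**(P2)** As $q\to+\infty$, $M$ tends exponentially fast to the diagonal matrix with entries $y_v=\sum_{e\ni v}y_e$. Hence, exponentially fast,

$$
Y\to y_o,\qquad h\to f_o,\qquad \Phi_D\to\Phi_\infty=\sum_{v\ne o}|f_v|^2/y_v>0.
$$

**(P3)** As $q\to0$,

$$
Y=q\sum_ey_eL_e+O(q^3),\qquad \Psi=O(q^4),\qquad \Phi_D=c_0q+O(q^3),\quad c_0>0.
$$

Indeed, $qM_0$ tends to a positive definite matrix, $U_v=1+O(q^2)$, and $\sum_v f_v=0$.

Let $qY_v$ be the admittance of the subtree distal to $v$. Along a cylinder from $u$ to $v$,

$$
U_v=\frac{U_u}{\cosh qL_e+(Y_v/y_e)\sinh qL_e}.
$$

So $U_ve^{qX_v}$ has a positive limit as $q\to+\infty$. In a generic neuron the $X_v$ are distinct, and the nearest vertex with $f_v\neq0$ dominates $h$. Generic neurons are therefore open-field.

### D. Input admittance of the reduced tree

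Merging the cylinders across all bends gives the *reduced tree*. Its edges are called *sections* and are indexed by $k$, with lengths $L_k$ and conductances $y_k$. The functions $Y$ and $U_\xi$ depend only on this tree.

We put $x_k=e^{-2qL_k}$ and first treat the $x_k$ as independent variables, as is common for metric graphs [7]. Let $\mathcal S$ be the set of sign patterns $\sigma=(\sigma_k)$, $\sigma_k=\pm1$, such that

$$
\sum_{k\ni v}\sigma_ky_k\ne0\qquad\text{at every vertex }v\ne o.
$$

**Lemma 1.** *We have $Y=N/D$, where $N$ and $D$ are polynomials of degree at most one in each $x_k$ and are coprime in $\mathbb C[x_k^{\pm1}]$. The monomial $\prod_{\sigma_k=-1}x_k$ occurs in $D$ exactly when $\sigma\in\mathcal S$.*

*Proof.* Write $Y_v=N_v/D_v$, with $N_v=0$ and $D_v=1$ at a tip. Section $k$ ending at $v$, together with its subtree, has admittance $qN_k/D_k$, where

$$
D_k=y_k(1+x_k)D_v+(1-x_k)N_v,\qquad 
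N_k=y_k\big[y_k(1-x_k)D_v+(1+x_k)N_v\big].\tag{6}
$$

At a vertex $u$ put $D_u=\prod D_k$ and $N_u=D_u\sum N_k/D_k$, over the sections leaving $u$. Take $N=N_o$ and $D=D_o$.

From (6),

$$
y_kD_k+N_k=2y_k(y_kD_v+N_v),\qquad y_kD_k-N_k=2y_kx_k(y_kD_v-N_v).
$$

A common factor of $N_k$ and $D_k$ therefore divides $N_v$ and $D_v$. Coprimality also survives the sum at $u$, because different subtrees involve disjoint variables. This proves coprimality by induction.

Fix $\sigma$, and let brackets denote the coefficient of its monomial, restricted to the variables present. Equation (6) gives $[N_k]=\sigma_ky_k[D_k]$. It then gives $[D_k]=\sigma_k[D_v]\sum_{i\ni v}\sigma_iy_i$. Hence

$$
[D]=\pm\prod_{v\ne o}\ \sum_{k\ni v}\sigma_ky_k. \qquad\square
$$

**Lemma 2.** *Let $\varphi=(\varphi_k)$ be a real vector.*

*(i) If $\varphi\cdot\sigma=0$ for all $\sigma\in\mathcal S$, then $\varphi=0$.*

*(ii) If $\varphi\cdot\sigma=\pm1$ for all $\sigma\in\mathcal S$, $\sum\varphi_k=1$ and $\sum\varphi_ky_k>0$, then $\varphi$ is a coordinate vector.*

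*Proof.* Call $k$ *dominant* at $v\neq o$ if $y_k$ equals the sum of the other conductances at $v$. Since there are no bends, each vertex has at most one dominant section.

For $k\ni v$, consider the part of the tree reached from $v$ through $k$, including $k$. Let $\varphi_{v,k}$ be the sum of $\varphi$ over this part. The pattern that is $-1$ there and $+1$ elsewhere belongs to $\mathcal S$ unless $k$ is dominant at $v$. The constant patterns also belong to $\mathcal S$.

(i) These patterns give $\sum\varphi=0$, and $\varphi_{v,k}=0$ for non-dominant $k$. Since $\sum_{k\ni v}\varphi_{v,k}=\sum\varphi$, the same holds for dominant $k$. For $k=uv$ we then have $\varphi_k=\varphi_{u,k}+\varphi_{v,k}-\sum\varphi=0$.

(ii) Fix a section $k$. Given $\sigma_k=1$, the signs on its two sides can be chosen independently. If both sides made non-constant contributions, $\varphi\cdot\sigma$ would take at least three values. So one side contributes a constant $c$. By the symmetry $\sigma\to-\sigma$, it contributes $c\sigma_k$ on all of $\mathcal S$. Part (i) shows that $\varphi$ vanishes on that side.

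Consequently any two sections in the support of $\varphi$ are adjacent. In a tree they must then share one vertex $v$, and $\varphi_{v,k}=\varphi_k$ there. The patterns above give $\varphi_k\in\{0,1\}$ for non-dominant $k$.

If at most one of these entries is 1, then $\sum\varphi=1$ makes $\varphi$ a coordinate vector. Otherwise there is a dominant section with entry at most $-1$. This gives $\sum\varphi_ky_k\le0$, contrary to assumption. $\square$

Primes will denote a second neuron, and spans are taken over $\mathbb Q$.

**Lemma 3.** *Suppose that the $L_k$ are rationally independent and $Y'=Y$.*

*(i) Every $L_k$ lies in the span of the section lengths of the second neuron.*

*(ii) If these are also rationally independent, the reduced trees are isomorphic as rooted trees, with equal lengths and conductances.*

*Proof.* Independence identifies $\mathbb C[x_k^{\pm1}]$ with a subring of $\mathcal R$. Split $N'$ and $D'$ according to the cosets of the lattice $\sum_k2L_k\mathbb Z$ in which their exponents lie. The identity $ND'=N'D$ holds coset by coset. Coprimality then shows that $D$ divides $D'$ in $\mathcal R$. By Lemma 1, the exponents of $D$ are the numbers $\sum_k(1-\sigma_k)L_k$ with $\sigma\in\mathcal S$.

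(i) Let $\phi$ be a $\mathbb Q$-linear functional vanishing on all $L'_k$. The spread of $\phi$ over the exponents is additive under multiplication in $\mathcal R$. It is zero for $D'$, hence also for $D$. Thus $\sum\sigma_k\phi(L_k)$ is constant on $\mathcal S$, and the constant is zero because $\mathcal S=-\mathcal S$. Lemma 2(i) gives $\phi(L_k)=0$.

(ii) Now $D$ and $D'$ divide each other, and both have lowest exponent 0. They are therefore proportional. Their largest exponents give $\sum L_k=\sum L'_k$, and so

$$
\Big\{\sum\sigma_kL_k:\sigma\in\mathcal S\Big\}=\Big\{\sum\sigma_kL'_k:\sigma\in\mathcal S'\Big\}.
$$

By (i), the two families of lengths are bases of one space. Let $\phi$ be the coordinate functional of $L'_i$, and put $\varphi_k=\phi(L_k)$. Then $\varphi\cdot\sigma=\pm1$ on $\mathcal S$, and $\sum\varphi_k=1$.

Apply the ring homomorphism $e^{-\gamma q}\mapsto e^{-\phi(\gamma)q}$ to $ND'=N'D$. By (6), near $x=1$ we have $D\neq0$ and $N/D=\sum y_k(1-x_k)/2$ to first order. The terms linear in $q$ therefore give $\sum\varphi_ky_k=y'_i>0$.

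By Lemma 2(ii), $\varphi$ is a coordinate vector. The change of basis is thus a permutation. After relabelling, $L'_k=L_k$ and $y'_k=y_k$, and $Y=Y'$ as rational functions of the $x_k$.

It remains to recover the branching pattern. Set $x=1$ on all but two sections, labelled 1 and 2, and put $T_k=(1-x_k)/(1+x_k)$. Then

$$
Y=\frac{y_1T_1+y_2T_2}{1+\kappa T_1T_2}.
$$

Here $\kappa=y_2/y_1$ if section 2 is distal to section 1, and $\kappa=y_1/y_2$ in the opposite case. If the sections are incomparable, meaning that neither is distal to the other, then $\kappa=0$.

So the two trees have the same comparable pairs, ordered in the same way whenever the conductances differ. Suppose a parent and its child have equal conductances. As there are no bends, the child has a sibling. In a rooted tree, a section comparable with two incomparable sections is proximal to both, so this pair is also ordered in the same way. The two partial orders coincide. $\square$

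### E. From the somatic responses to the vertex vectors

**Proposition 4.** *Let a generic neuron have $n$ cylinders, and let a second neuron have at most $n$. Suppose that $Y'/G'=Y/G$ and that $\Psi'$ is a positive multiple of $\Psi$. Then the rooted trees of cylinders are isomorphic, with*

$$
L'_e=L_e,\qquad y'_e=\kappa y_e,\qquad G'=\kappa G,\qquad f'_v=\kappa' Of_v,
$$

*for constants $\kappa,\kappa'>0$ and one orthogonal map $O$.*

*Proof.* Multiplying all conductances by one constant does not change $U$. After such a rescaling, and a rescaling of the $f'_v$, we may assume $Y'=Y$ and $\Psi'=\Psi$.

Let $\Sigma_0$ be the span of the section lengths of the first neuron. Let $K_0\subset K$ be the subfield formed with exponents in $\Sigma_0$. Exponentials from different classes modulo $\Sigma_0$ are linearly independent over $K_0$.

Let $\xi$ be an interior point of a section $k$ running from $u$ to $v$. Solving the cable equation on $k$ gives

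$$
U_\xi=P_\xi(q)+P_\xi(-q),\qquad 
P_\xi(q)=\tfrac12U_u\Big(1+\frac{N_k}{y_kD_k}\Big)e^{-q(X_\xi-X_u)} .
$$

Thus $P_\xi e^{qX_\xi}$ lies in $K_0$ and has a positive limit as $q\to+\infty$. Moreover,

$$
\frac{P_\xi(-q)}{P_\xi(q)}=e^{2qX_\xi}\rho_k,\qquad \rho_k=e^{-2qX_v}\,\frac{y_k-Y_v}{y_k+Y_v}.\tag{7}
$$

This ratio tends to zero as $q\to+\infty$. It is not identically zero, because $Y_v$ is odd.

*Step 1: the second neuron has independent lengths.* The distances $X_\xi$ of the bends of the first neuron are independent modulo $\Sigma_0$. Together with $\Sigma_0$ they span a space of dimension $n$.

Expand $\Psi$ in classes modulo $\Sigma_0$. Only the classes $0$, $\pm X_\xi$ and $\pm X_\xi\pm X_\eta$ can occur, where $\xi$ and $\eta$ are bends. The components in the classes $\pm2X_\xi$ are exactly

$$
|f_\xi|^2P_\xi(\pm q)^2\ne0.\tag{8}
$$

Let $\phi$ be a $\mathbb Q$-linear functional vanishing on all $L'_e$. By Lemma 3(i) it vanishes on $\Sigma_0$. The derivation $e^{-\gamma q}\mapsto\phi(\gamma)e^{-\gamma q}$ therefore annihilates both $K_0$ and $\Psi'$. Applying it to $\Psi$ and using (8) gives $\phi(X_\xi)=0$ at every bend.

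The $L'_e$ thus span at least $n$ dimensions. So there are exactly $n$ of them, and they are independent. Lemma 3(ii) now identifies the two reduced trees. In particular, the neurons have equally many bends.

*Step 2: the bends coincide.* Take the convex hull, in the rational vector space $\mathbb R/\Sigma_0$, of the classes occurring in $\Psi$. For a bend $\xi$, the classes $\pm2X_\xi$ are extreme points. The same description applied to $\Psi'$ gives a bend $\xi'$ of the second neuron for which the unordered pairs (8) agree.

By (7), the member with argument $+q$ dominates each pair as $q\to+\infty$. These members are therefore equal, and their decay rates give $X_\xi=X_{\xi'}$. If $\xi$ and $\xi'$ lie in sections $k$ and $i$, then (7) also gives $\rho_k^2=\rho_i^2$.

Suppose $k\neq i$. The two sections contain interior points at the same distance from the soma, so they are incomparable. Then $\rho_i$ does not involve $x_k$, whereas $\rho_k$ is $x_k$ times a nonzero function of the other variables. This is impossible. Hence $\xi=\xi'$, and by counting, all bends coincide.

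*Step 3: the scalar products coincide.* The neurons now have the same cylinder lengths $L_e$ and the same functions $U_v$. The variables $w_e=e^{-qL_e}$ are algebraically independent.

The substitution $w_e\to-w_e$ conjugates $M$ by the diagonal matrix with entries $-1$ at the vertices distal to $e$ and $+1$ elsewhere. It therefore changes the sign of $U_v$ exactly for those vertices. So $U_uU_v$ is odd in the variables along the path from $u$ to $v$, and even in all the others.

Distinct pairs $u\neq v$ have distinct nonempty paths. Separating

$$
\Psi=\sum_{u,v}f_u\cdot f_v\,U_uU_v
$$

by parity therefore gives $f_u\cdot f_v=f'_u\cdot f'_v$ for $u\ne v$. Since $\sum f_v=\sum f'_v=0$, this also holds for $u=v$. Families of vectors with equal Gram matrices differ by an orthogonal map. $\square$

## III. Results

### A. Input noise and membrane time constant

Our first result needs no genericity. We state it for a *population*, by which we mean finitely many mutually uncorrelated neurons $\nu$ with a common $\tau$ and proportional input spectra. An EEG electrode weights one dipole component of each cell by a constant [6]. Absorbing the constants into the $f_v$, we can write the PSD as $S=s\sum_\nu H_\nu$. A single neuron, with either kind of observation, is a special case.

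**Theorem 1.** *Suppose that two populations with tame inputs have the same PSD on a frequency interval. Then $\tau'=\tau$ and $s'=s/c$ for a constant $c>0$. Moreover, with $Q$ an indeterminate,*

$$
\sum_\nu\frac{\Psi'_\nu}{Y'_\nu+G'_\nu Q}=c\sum_\nu\frac{\Psi_\nu}{Y_\nu+G_\nu Q}\qquad\text{in }K(Q).\tag{9}
$$

*Proof.* Let $H$, $A$ and $\Phi_D$ denote sums over the population.

*The ratio of the transfer functions is rational.* Group the terms of $s$ and $s'$ by their exponents $\beta$ modulo integers. Continue $sH=s'H'$ analytically around $\omega=0$. The functions $H$ and $H'$ are single-valued, and different groups acquire different monodromy factors. The identity therefore holds group by group, and $H'/H$ is rational. It is also even.

By (4), there is an even rational function $r\neq0$ such that

$$
E(\zeta)=A'(\zeta)-r(\zeta)A(\zeta)
$$

is even. In $\operatorname{Re}\zeta\ge0$, the function $E$ has finitely many poles and polynomial growth. By evenness this holds in the whole plane, so $E$ is rational.

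*The time constants agree.* By (5) and (P2), as $\zeta\to+\infty$ the function $A$ differs by an exponentially small amount from

$$
A_\infty=\frac1q\sum_\nu\Big(\Phi_{\infty,\nu}+\frac{|f_{o,\nu}|^2}{y_{o,\nu}+G_\nu q}\Big)=r_1(\zeta)+r_2(\zeta)\sqrt{1+\zeta\tau}.
$$

Here $r_1$ and $r_2$ are rational, and $r_2\ne0$ because $\sum_\nu\Phi_{\infty,\nu}>0$.

The function $A'_\infty-rA_\infty-E$ has a convergent expansion in powers of $\zeta^{-1/2}$ and decays faster than any power. Hence it vanishes. For $\tau\ne\tau'$, the functions $1$, $\sqrt{1+\zeta\tau}$ and $\sqrt{1+\zeta\tau'}$ are linearly independent over the rational functions. So $\tau'=\tau$, and $H'=rH$.

*The ratio is constant.* Since $q$ is transcendental over $K$, we may replace its explicit occurrences in $qA'=rqA+qE$ by $Q$. This gives

$$
\Phi'(Q)=\tilde r(Q)\Phi(Q)+\tilde E(Q),\qquad \Phi(Q)=\Phi_D+\sum_\nu\frac{\Psi_\nu}{Y_\nu+G_\nu Q},\tag{10}
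$$

with $\tilde r,\tilde E\in\mathbb C(Q)$.

No $Y_\nu$ or $Y'_\nu$ is constant. So $\Phi$ and $\Phi'$ are regular at every $Q_0\in\mathbb C\cup\{\infty\}$. By (P3), the value $\Phi(Q_0)\in K$ equals $c_0q+O(q^3)$ near $q=0$, with $c_0>0$. It is therefore not a constant.

If $\tilde r$ had a pole at $Q_0$, the leading singular coefficients in (10) would make $\Phi(Q_0)$ a complex number. Thus $\tilde r$ has no pole on the Riemann sphere and equals a constant $c$, which is positive because $H'=cH$.

Then $\tilde E$ has no poles either. Setting $Q=\infty$ and letting $q\to0$ gives $\tilde E=0$ and $\Phi_D'=c\Phi_D$. Equation (9) follows. $\square$

A change of morphology can therefore never exactly imitate a change in the colour of a tame input.

For single open-field neurons, the pole and residue in (9) give

$$
Y'/G'=Y/G,\qquad \Psi'/G'=c\,\Psi/G.\tag{11}
$$

The argument leading to (4) also shows that the PSD transfer function of the soma potential, for uncorrelated input, is

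$$
H^V=-\frac1{\omega\tau}\operatorname{Im}\frac{1}{qY+Gq^2}.
$$

So the dipole PSD of any open-field neuron determines $H^V$ up to a constant.

### B. The dendritic tree in space

**Theorem 2.** *Let a generic neuron have $n$ cylinders. Let a second neuron either have at most $n$ cylinders or be generic. Their electrical constants may differ, and their inputs are tame. Suppose that their dipole PSDs agree on a frequency interval. Then their rooted trees are isomorphic, and there are $a,b>0$ with*

$$
d'_e=a\,d_e,\qquad l'_e=b\,l_e,\qquad d_s'^2=ab\,d_s^2 .\tag{12}
$$

*Furthermore:*

*(a) If the full dipoles are observed, then $t'_e=Ot_e$ for one orthogonal map $O$.*

*(b) If one component of each dipole is observed, the heights of the vertices along the two observation axes, measured from the soma, are proportional.*

*(c) If in case (a) the neurons have the same electrical constants and the same $s$, they are congruent.*

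*Proof.* If both neurons are generic, take the one with more cylinders as the first. Generic neurons are open-field, so (11) holds and Proposition 4 applies.

Since $y_e\propto d_e^{3/2}$, the diameters are proportional. Then $L'_e=L_e$ makes the lengths proportional. The ratio $G/(y_eL_e)=d_s^2/(d_el_e)$ is preserved, which completes (12).

By (2), the observed parts of $t'_e$ and $t_e$ are related by one orthogonal map and one positive factor. For the full dipole this factor is 1, since both are unit vectors. This proves (a). For one component, multiplying by the lengths and summing along paths from the soma proves (b).

In case (c), $L'_e=L_e$ gives $b=\sqrt a$. All conductances are then multiplied by $a^{3/2}$, and the $F_v$ by $a^2$. Hence $H'=a^{5/2}H$, which forces $a=1$. $\square$

The two scale factors cannot be removed in general. Applying (12) together with $R_i\to(a/b^2)R_i$ leaves all $L_e$ unchanged. It multiplies $H$ by a constant, which an unknown source density can absorb.

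As an illustration, take two straight dendrites attached to the soma at an angle $\theta$. Then $\Psi$ contains the term

$$
2\Big(\frac{\pi}{4R_i}\Big)^2d_1^2d_2^2\cos\theta\,(1-\operatorname{sech}qL_1)(1-\operatorname{sech}qL_2).
$$

The part that is odd in both $e^{-qL_1}$ and $e^{-qL_2}$ comes from this term alone, and it gives the angle.

### C. From single neurons to the EEG

**Corollary 3.** *Consider two populations with tame inputs, each recorded by one electrode. Suppose that every cell is generic for the component that the electrode observes. Suppose also that no two cells in the same population have the same function $Y/G$. If the EEG spectra agree on a frequency interval, the cells can be paired so that each pair satisfies (12) and Theorem 2(b), with its own scale factors.*

*Proof.* On each side of (9), the poles $Q=-Y_\nu/G_\nu$ are distinct and have nonzero residues. Uniqueness of partial fractions pairs the cells so that (11) holds for each pair. The proof of Theorem 2 then applies. $\square$

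### D. Finitely many frequencies

Up to congruence, a neuron with $n\ge2$ cylinders has $4n-2$ geometric parameters. One more measurement than this is enough.

**Corollary 4.** *Fix the electrical constants and a positive input spectrum $s$, and observe the full dipole of a generic neuron with $n\ge2$ cylinders. For almost every choice of $4n-1$ frequencies, the PSD values there determine the neuron up to congruence, among all neurons with at most $n$ cylinders.*

*Proof.* We use the dimension count of Sontag [8]. Put the soma at the origin, the first cylinder along a fixed axis, and the direction of the second in a fixed plane through that axis. The competitors are then covered by finitely many open parameter domains of dimension at most $4n-2$.

On each domain, $\Delta(\vartheta,\omega)=H_\vartheta(\omega)-H(\omega)$ is real analytic. By Theorem 2(c), $\Delta(\vartheta,\cdot)\not\equiv0$ for every non-congruent competitor $\vartheta$. If this function vanishes at $\omega_1,\dots,\omega_{4n-1}$, there are orders $m_i\geq0$ with

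$$
\partial_\omega^{m_i}\Delta(\vartheta,\omega_i)=0\ne\partial_\omega^{m_i+1}\Delta(\vartheta,\omega_i).
$$

For each choice of orders, the implicit function theorem shows that these conditions define a manifold of dimension at most $4n-2$. Its projection to the $(4n-1)$-dimensional frequency space has measure zero. There are only countably many such manifolds. $\square$

### E. Neurons that cannot be told apart

*Equal electrotonic lengths.* Attach several straight dendrites with the same $L$ to a soma, and put $J_e=\pi d_e^2t_e/4R_i$. For the full dipole, (5) becomes

$$
qA=\Big(\sum_e\frac{|J_e|^2}{y_e}\Big)\tanh qL+\frac{\big|\sum_eJ_e\big|^2(1-\operatorname{sech}qL)^2}{\big(\sum_ey_e\big)\tanh qL+Gq}.
$$

The directions enter only through $|\sum_eJ_e|$. Three equal dendrites therefore give two-parameter families of non-congruent neurons with one PSD. So Theorem 2 fails without a condition on the lengths. If $\sum_eJ_e=0$, the soma size drops out as well. So (11) needs the open-field assumption.

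*Larger competitors.* Attach two copies of any dendritic tree to a soma of twice the area. This doubles $Y$, $G$, $h$ and $\Phi_D$, and hence $H$. Halving $s$ restores the PSD. Some restriction on the competitor is therefore necessary. When one component is observed, the second copy can be rotated about the observation axis. For the full dipole, the two copies in this example coincide in space.

## IV. Discussion

### A. Summary of main findings

In the passive model with uniform tame input, the dipole PSD always separates into an input spectrum and a dendritic filter, uniquely up to a constant. For a generic cell, the filter of the full dipole fixes the tree in space up to an isometry and two scale factors, among cells with no more cylinders. The power law of [6] comes from the term $\Phi_\infty/q$ in $A$. The geometry is carried by the exponential corrections to it.

### B. Comparison with earlier inverse results

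The closest mathematical precedent is [3], from which we take the use of rationally independent lengths. Lemma 3 is a rooted, weighted relative of that theorem. It needs a different argument because a junction obeying Rall's rule does not reflect a wave arriving from its parent, so the scattering hypothesis of [3] fails. Bends reflect nothing from either side and are detected here only through the dipole. Recovery of star-shaped networks from one port was studied in [9].

For trees with arbitrary lengths, boundary methods recover the structure and coefficients from controlled measurements at all, or all but one, of the tips [10,11]. They have been applied to the neuronal cable equation [12]. With vector-valued boundary data they also recover the angles of planar networks of strings [13].

Theorem 2 instead assumes genericity. In return it uses one passive scalar measurement, allows an unknown tame source spectrum, and recovers a three-dimensional embedding. We know of no earlier result that obtains an embedding from such data.

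### C. Limitations

All statements concern exact data, and we prove no stability estimate. At high frequency the terms that carry the geometry are exponentially small, so we expect reconstruction from real recordings to be badly conditioned.

The proofs use a uniform passive membrane, a soma of positive area, and equal source densities on the soma and dendrites. Continuous tapering, active conductances and correlations between cells are not covered. Some restriction on the input is unavoidable, since an arbitrary $s$ could absorb any $H$.

### D. Concluding remarks

One uniqueness question remains open here. For the full dipole, we have not decided whether a generic neuron can share its PSD with a neuron that has more cylinders and no self-intersections. By Theorem 2, any such neuron would need rationally dependent electrotonic lengths.
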